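# Chaos born at the Hopf-like bifurcation of a two-neuron central pattern generator model with strong adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-neuron Matsuoka oscillator is a piecewise affine system used as a generator of periodic rhythms. Along one borderline of its oscillation region, a stable fixed point gives way to a small oscillation through a Hopf-like bifurcation. We ask whether this oscillation must be periodic when adaptation is strong enough for a single neuron to ring, and prove that it need not be. Fix any time constants with adaptation slower than the membrane, and let the adaptation intensity $b$ be sufficiently large. Along all but an arbitrarily small fraction of the borderline, the bifurcation then creates a full shift whose number of symbols is at least a constant times $\sqrt b$. For a positive-measure set of synaptic weights near the upper end of the borderline, it creates a chaotic attractor with a physical Sinai–Ruelle–Bowen (SRB) measure. The proofs use no numerical computation. They concern parameters that violate Matsuoka's non-ringing condition.

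> Two adapting neurons that inhibit each other form a standard minimal model of a central pattern generator (CPG). We show that, with constant inputs and without noise or delay, this circuit can be chaotic if adaptation is strong. Each burst of one neuron makes its partner ring, and the phase of the ringing affects the next burst. Near the onset of oscillation, we (I) construct solutions that approximately follow any sequence of inter-burst intervals from a fixed range, (II) derive an explicit limiting return map, and (III) obtain chaotic attractors and coexisting stable rhythms for suitable synaptic weights.

## I. INTRODUCTION

The Matsuoka oscillator [1,2] describes firing rates under adaptation and mutual inhibition, and is a common component of locomotion models [3]. Work on the two-neuron case has concentrated on its limit cycle, in particular on its frequency [2], stability [4], and tuning [5].

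Muramatsu and Kori [6] allowed unequal inputs and found a further pattern, their oscillation type (d), in which one neuron fires permanently and the other intermittently. It emerges with zero amplitude when a fixed point meets a switching boundary, an event they call a supercritical Hopf-like bifurcation. They assume Matsuoka's condition that an isolated neuron has no damped oscillation, or ringing. They also point out that the parameters of Ref. [2] violate this condition. Yet the inequalities defining the oscillation region do not involve it. This suggests a question: *if the neurons ring, must the Hopf-like bifurcation still create just a limit cycle?*

We show that the answer is negative for strong ringing. We know of no earlier proof of chaos in the autonomous two-neuron Matsuoka oscillator. In related rate models with adaptation, mixed-mode oscillations are known for two cells [7], and chaos has been studied in large random networks [8]. Horseshoes near homoclinic orbits are known in other continuous piecewise linear systems [9]. The closest phenomenon is due to Simpson [10], who gave numerical evidence that a stable equilibrium of a three-dimensional piecewise linear normal form can turn directly into a chaotic attractor. Here such a transition is proved for the CPG model.

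We use three ideas from elsewhere. The mechanism resembles that of a ball bouncing on a vibrating table [11]. The shift is constructed by continuation from an anti-integrable limit [12,13]. The SRB measures come from the rank-one theory of Wang and Young [14], which also underlies results on shear-induced chaos in forced oscillators [15]. The main work is to derive the required limits from the unforced neuronal equations.

Section II gives the model and the results, and Section III reduces the equations. Section IV constructs the shift. Section V treats attractors, and Section VI discusses the scope of the results.

## II. BASIS OF THE STUDY

### A. The Model and Its Hopf-like Borderline

Fix time constants $\tau_y>\tau_x>0$, measure time in units of $\tau_x$, and put $\varepsilon=\tau_x/\tau_y\in(0,1)$. The model is

$$
\begin{aligned}
x_1'&=-x_1-by_1-az_2+s_1,& y_1'&=\varepsilon(z_1-y_1),\\
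x_2'&=-x_2-by_2-az_1+rs_1,& y_2'&=\varepsilon(z_2-y_2),
\end{aligned}\tag{1}
$$

where $z_i=\max(x_i,0)$ and $a,b,s_1>0$. No fixed point is stable in the oscillation region [1,6]

$$
a>a_{\rm inf}:=1+\varepsilon,\qquad r_{\rm inf}:=\frac{a}{1+b}<r<\frac{1+b}{a}.
$$

For $r<r_{\rm inf}$, there is an asymptotically stable fixed point $X_B^*$ at which only neuron 1 fires. The Hopf-like borderline of Ref. [6] is

$$
r=r_{\rm inf},\qquad a_{\rm inf}<a<a_+^*:=1-\varepsilon+2\sqrt{\varepsilon b}.
$$

We write

$$
c=1+\varepsilon,\quad \gamma=\frac{1-\varepsilon}{2},\quad \omega=\sqrt{\varepsilon b-\gamma^2},\quad h=\frac1\omega,\quad \alpha=ah .
$$

The non-ringing condition is $\varepsilon b\le\gamma^2$. We consider large $b$, so that the ringing frequency $\omega$ is large and $a_+^*h\to2$.

A *burst* is a maximal time interval on which $x_2>0$. A solution is of *type (d)* if $x_1>0$ throughout and bursts alternate indefinitely with *silent phases*, on which $x_2<0$. The *return map* is the first return map of the section $\{x_2=0,\ x_2'>0\}$. Its return times are the *inter-burst intervals*.

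### B. Main Results

**Theorem 1 (chaos along most of the borderline).** *Fix $\varepsilon\in(0,1)$ and $\delta\in(0,1/2)$. There exist $\kappa,b_0>0$ such that, whenever*

$$
b\ge b_0,\qquad \delta\le a/a_+^*\le1-\delta,\qquad r_{\rm inf}<r<(1+\kappa)r_{\rm inf},
$$

*system (1) has a compact invariant set $\Gamma$ of type (d) solutions with the following properties.*

1. *The return map on $\Gamma$ is topologically conjugate to a full two-sided shift on at least $\kappa\sqrt b$ symbols.*
2. *The flow on $\Gamma$ has topological entropy at least $\kappa\ln b$.*
3. *There is an interval $I$ of length $\kappa$ such that every sequence in $I^{\mathbb Z}$ agrees, term by term within $\kappa^{-1}b^{-1/2}$, with the inter-burst intervals of a solution in $\Gamma$.*

The set $\Gamma$ need not attract, so we treat observable chaos separately. An *SRB measure* is an invariant probability measure with a positive Lyapunov exponent and absolutely continuous conditional measures on unstable manifolds. A measure is *physical* if it gives the time averages of continuous observables for a set of initial states of positive Lebesgue measure.

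**Theorem 2 (from rest directly to a chaotic attractor).** *Fix $\varepsilon\in(0,1)$. There exist $\kappa,b_0>0$ such that, for every $b\ge b_0$, there is a set $\mathcal A_b\subset(a_{\rm inf},a_+^*)$ of positive Lebesgue measure with the following property. If $a\in\mathcal A_b$ and*

$$
r_{\rm inf}<r<\bigl(1+\kappa b^{-\varepsilon/(1-\varepsilon)}\bigr)r_{\rm inf},\tag{2}
$$

*then the return map sends a solid torus into its interior and has there an ergodic SRB measure with one positive and two negative Lyapunov exponents. The corresponding measure of the flow is physical.*

*The attractor consists of type (d) solutions. It shrinks to $X_B^*$, with diameter proportional to $r-r_{\rm inf}$, as $r\downarrow r_{\rm inf}$. The weights in $\mathcal A_b$ satisfy $1-a/a_+^*=O((\ln b)^{-2})$.*

**Theorem 3 (other stable rhythms).** *Fix $\varepsilon\in(0,1)$ and an integer $n\ge1$. For every sufficiently large $b$, each of the following occurs for all $a$ in some open subinterval of $(a_{\rm inf},a_+^*)$ and all $r>r_{\rm inf}$ sufficiently close to $r_{\rm inf}$:*

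1. *a stable limit cycle of type (d) with exactly $n$ bursts in its least period;*
2. *two coexisting stable limit cycles of type (d).*

## III. DYNAMICS NEAR THE BORDERLINE

### A. Removal of the Input Ratio

Put $\mu=(r-r_{\rm inf})s_1>0$ and

$$
x_1=\frac{s_1}{1+b}+\mu\xi,\quad y_1=\frac{s_1}{1+b}+\mu\eta,\quad x_2=\mu x,\quad y_2=\mu y .
$$

As long as $x_1>0$, system (1) becomes

$$
\begin{aligned}
\xi'&=-\xi-b\eta-az,&\eta'&=\varepsilon(\xi-\eta),\\
x'&=-x-by-a\xi+1,&y'&=\varepsilon(z-y),
\end{aligned}\tag{3}
$$

with $z=\max(x,0)$. This is the usual scaling at a boundary equilibrium [16]. Since

$$
x_1=\frac{s_1}{1+b}\left[1+\left(\frac r{r_{\rm inf}}-1\right)a\xi\right],
$$

a solution of Eq. (3) gives a solution of Eq. (1) provided that

$$
\left(\frac r{r_{\rm inf}}-1\right)\alpha\,\sup|\omega\xi|<1.\tag{4}
$$

We therefore study Eq. (3) and check Ineq. (4) afterward.

The quantities $(x,x',\xi,\xi')$ are continuous along solutions and determine the state. On either side of $x=0$, eliminating $\eta$ and $y$ gives

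$$
\begin{aligned}
\xi''+c\xi'+\varepsilon(1+b)\xi&=-a(z'+\varepsilon z),\\
x''+cx'+\varepsilon x+\varepsilon bz&=\varepsilon-a(\xi'+\varepsilon\xi).
\end{aligned}\tag{5}
$$

### B. Dynamics in a Silent Phase

A *silent solution* is a solution of the linear equations (5) with $z=0$, continued regardless of the sign of $x$. Define

$$
Z=\xi'+\left(\frac c2+i\omega\right)\xi,\qquad R=\frac{a}{\varepsilon b}(\xi'+\varepsilon\xi),\qquad w=x-R .
$$

Using $\varepsilon(1+b)=\omega^2+c^2/4$, we obtain

$$
Z'=\left(-\frac c2+i\omega\right)Z,\qquad w''+cw'+\varepsilon w=\varepsilon,\qquad R'=-R-a\xi.\tag{6}
$$

Thus $x$ is the sum of a slow part $w$ and a ripple $R$, and $(w,w',Z)$ determines the silent solution. Because $\xi'+\varepsilon\xi=\operatorname{Re}Z-\gamma h\operatorname{Im}Z$ and $\varepsilon bh^2=1+\gamma^2h^2$,

$$
|R|\le\alpha h|Z|.\tag{7}
$$

### C. Dynamics in a Burst

A dot denotes differentiation in the fast time $s=\omega t$. Put $\hat x=\omega x$, $\hat\xi=\omega\xi$, $P=\hat x-\hat\xi$, and $M=\hat x+\hat\xi$. During a burst, Eq. (5) separates into

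$$
\begin{aligned}
\ddot P-(a-c)h\dot P+\varepsilon(1+b-a)h^2P&=\varepsilon h,\\
\ddot M+(a+c)h\dot M+\varepsilon(1+b+a)h^2M&=\varepsilon h .
\end{aligned}\tag{8}
$$

In the variables $(\hat x,\dot{\hat x},\hat\xi,\dot{\hat\xi})$, the equations of both phases depend analytically on $(\alpha,h)$, including at $h=0$. So do the quantities $\omega w$, $w'$, and $Z$. At $h=0$,

$$
\omega w=\hat x-\alpha\dot{\hat\xi},\qquad w'=\dot{\hat x}+\alpha\hat\xi,\qquad Z=\dot{\hat\xi}+i\hat\xi,
$$

and a silent solution has constant $w'$ and satisfies $\dot Z=iZ$.

## IV. EMERGENCE OF A FULL SHIFT

This section proves Theorem 1. A change of order $h$ in the length of a silent phase can produce any ringing phase at its end. In the limit $h=0$, that length can therefore be prescribed freely.

### A. Passage Through a Silent Phase

For $T>0$, consider the solution $w$ of Eq. (6) with $w(0)=w(T)=0$. The function $Y=e^{ct/2}w$ satisfies $Y''-\gamma^2Y=\varepsilon e^{ct/2}$. Its Green function shows that $w<0$ on $(0,T)$ and that

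$$
\begin{aligned}
v_{\rm out}(T)&:=-w'(0)=\frac{\varepsilon}{\sinh\gamma T}\int_0^Te^{ct/2}\sinh\gamma(T-t)\,dt,\\
v_{\rm in}(T)&:=w'(T)=\frac{\varepsilon e^{-cT/2}}{\sinh\gamma T}\int_0^Te^{ct/2}\sinh\gamma t\,dt .
\end{aligned}\tag{9}
$$

**Lemma 1.** *The ratio $Q=v_{\rm out}/v_{\rm in}$ satisfies $1<Q<e^{cT/2}$. It tends to $1$ as $T\to0$ and to $\infty$ as $T\to\infty$. The function*

$$
A_*(T):=\left(\frac{v_{\rm out}^2-v_{\rm in}^2}{e^{cT}-1}\right)^{1/2}
$$

*satisfies $A_*<v_{\rm in}$ for all $T$, and $A_*<\frac23v_{\rm in}$ if $cT\ge4$.*

*Proof.* The energy $w'^2/2+\varepsilon w^2/2-\varepsilon w$ has derivative $-cw'^2$, so $Q>1$. By Eq. (9), both velocities are asymptotic to $\varepsilon T/2$ as $T\to0$. As $T\to\infty$, we have $v_{\rm in}\to\varepsilon$ and $v_{\rm out}\to\infty$.

The number $Qe^{-cT/2}$ is the average of the decreasing function $e^{c(T-2t)/2}$ on $[0,T]$ with weight $e^{ct/2}\sinh\gamma t$. Since $(\sinh\gamma t)/t$ increases, Chebyshev's integral inequality bounds it by the average with weight $te^{ct/2}$. With $m=cT/2$, this gives

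$$
Qe^{-cT/2}\le\frac{e^m-1-m}{(m-1)e^m+1}=\frac{\sum_{k\ge2}m^k/k!}{\sum_{k\ge2}(k-1)m^k/k!}<1 .
$$

The fraction is below $2/3$ exactly when $(5-2m)e^m<5+3m$. This holds for $m\ge2$, where the left side is at most $e^2$. Finally,

$$
\left(\frac{A_*}{v_{\rm in}}\right)^2=\frac{Q^2-1}{e^{cT}-1}<Q^2e^{-cT}.\qquad\square
$$

### B. Passage Through a Burst

We describe the onset of a burst by $p=(v,A,\beta)$, where

$$
x=0,\qquad w'=v,\qquad Z=-Ae^{i\beta}.
$$

For $\alpha\in(0,2)$, put $\nu=\sqrt{1-\alpha^2/4}$ and $g=\pi\alpha/(2\nu)$.

**Lemma 2.** *Let $h=0$, $0<A<v$, and let $|\beta|$ be small. The burst ends transversally near $s=\pi/\nu$. The values $v^+=-w'$ and $A^+=|Z|$ at its end satisfy*

$$
(v^+)^2-(A^+)^2=v^2-A^2,\tag{10}
$$

$$
v^+=v\cosh g+A\sinh g-\frac{vA\sinh g\cosh g}{2(v\cosh g+A\sinh g)}\,\beta^2+O(\beta^3).\tag{11}
$$

*If $\beta=0$ and $\alpha A<4v/3$, the incoming silent solution has $\hat x<0$ at all earlier times, and the outgoing one has $\hat x<0$ at all later times.*

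*Proof.* Equation (8) reads $\ddot P-\alpha\dot P+P=0$ and $\ddot M+\alpha\dot M+M=0$. For $\beta=0$,

$$
2\hat x=\left[(v+A)e^{\alpha s/2}+(v-A)e^{-\alpha s/2}\right]\frac{\sin\nu s}{\nu}.
$$

This is positive on $(0,\pi/\nu)$ and has simple zeros at both ends. The first assertion follows.

During the burst, $\dot{\hat x}+\alpha\hat\xi$ has derivative $-\hat x$, and $\dot{\hat\xi}+\alpha\hat x$ has derivative $-\hat\xi$. Hence

$$
(\dot{\hat x}+\alpha\hat\xi)^2+\hat x^2-(\dot{\hat\xi}+\alpha\hat x)^2-\hat\xi^2
$$

is constant. Evaluating it at the two zeros of $\hat x$ gives Eq. (10).

Over the time $\pi/\nu$, the linear burst equations multiply $(P,\dot P)$ by $-e^g$ and $(M,\dot M)$ by $-e^{-g}$. At $s=\pi/\nu$, therefore,

$$
\hat x=-A\sinh g\sin\beta,\qquad-(\dot{\hat x}+\alpha\hat\xi)=v\cosh g+A\sinh g\cos\beta .
$$

To obtain $v^+$, we add to the second quantity the integral of $\hat x$ from $\pi/\nu$ to its nearby zero. This integral equals

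$$
\frac{A^2\sinh^2g}{2(v\cosh g+A\sinh g)}\,\beta^2+O(\beta^3),
$$

which proves Eq. (11).

For $\beta=0$, the burst ends with $\hat\xi=0$ and $\dot{\hat\xi}=A\cosh g+v\sinh g=A^+$. Measuring $s$ from the onset and from the end, respectively, the adjacent silent solutions are

$$
\begin{aligned}
\hat x&=vs+\alpha A(1-\cos s)&&(s<0),\\
\hat x&=-v^+s-\alpha A^+(1-\cos s)&&(s>0).
\end{aligned}\tag{12}
$$

Both are negative, because $0\le1-\cos s\le\frac34|s|$. $\square$

We extend the notation to small $h$. The incoming silent solution has a simple zero of $w$ within a bounded fast time of the onset. At that zero, write

$$
w'=v^-(p),\qquad Z=A^-(p)e^{i\Theta^-(p)}.
$$

The outgoing silent solution likewise has a simple zero of $w$ within a bounded fast time of the end. There, write

$$
w'=-v^+(p),\qquad Z=A^+(p)e^{i\Theta^+(p)}.
$$

At $h=0$ these zeros exist because $\omega w$ is affine in $s$ with nonzero slope. By the implicit function theorem, the six functions are locally analytic in $(p,\alpha,h)$. At $h=0$ we have $v^-=v$ and $A^-=A$, while $v^+$ and $A^+$ are those of Lemma 2.

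### C. Proof of Theorem 1

For large $b$, the hypothesis on $a$ implies $\alpha\in[\delta,2-\delta]$. By compactness, it suffices to obtain uniform constants for $\alpha$ near a fixed $\alpha_0\in(0,2)$.

**Step 1: a balanced cycle.** At $h=0$ and $\alpha=\alpha_0$, define

$$
E(T,\beta)=v^+\bigl(v_{\rm in}(T),A_*(T),\beta\bigr)-v_{\rm out}(T).
$$

By Eq. (11),

$$
\frac{E(T,0)}{v_{\rm in}}=\cosh g+\frac{A_*}{v_{\rm in}}\sinh g-Q .
$$

By Lemma 1, this analytic function is positive for small $T$ and negative for large $T$. It therefore has an isolated zero $T_0$ at which it changes sign. Put $p^0=(v_{\rm in}(T_0),A_*(T_0),0)$.

We claim that $\alpha_0A_*<\frac43v_{\rm in}$ at $T_0$. If $\alpha_0\le4/3$, this follows from $A_*<v_{\rm in}$. Otherwise $g>2\pi/\sqrt5$, and

$$
e^{cT_0/2}>Q>\cosh g>e^2 .
$$

Lemma 1 then gives $A_*<\frac23v_{\rm in}$, and the claim follows from $\alpha_0<2$. Thus all of Lemma 2 applies at $p^0$.

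**Step 2: matching equations.** Given $t_n\in2\pi h\mathbb Z$, consider the following equations for $(p_n,T_n)_{n\in\mathbb Z}$:

$$
\begin{aligned}
T_n&=t_n+h\left[\Theta^-(p_{n+1})-\Theta^+(p_n)\right],\\
v^-(p_{n+1})&=v_{\rm in}(T_n),\\
v^+(p_n)&=v_{\rm out}(T_n),\\
A^-(p_{n+1})&=e^{-cT_n/2}A^+(p_n).
\end{aligned}\tag{13}
$$

By Eq. (6), they imply that the silent solution leaving burst $n$ is the one entering burst $n+1$. Its two zeros of $w$ are a time $T_n$ apart.

We claim that, if all $(p_n,T_n,\alpha,h)$ lie in a sufficiently small neighborhood $\mathcal N$ of $(p^0,T_0,\alpha_0,0)$ and $h>0$, these pieces form a solution of Eq. (3). Positivity of $x$ in the bursts persists from Lemma 2. It remains to show that $x<0$ between bursts.

Place the zeros of $w$ at $t=0$ and $t=T_n$. On a fixed compact neighborhood of the base point, there are constants $c_1,c_2>0$ such that

$$
w\le-c_1\min(t,T_n-t),\qquad|R|\le c_2h\qquad(0\le t\le T_n),
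$$

by Eqs. (9) and (7). Hence $x<0$ on $[Sh,T_n-Sh]$ for a fixed large $S$.

The remaining two parts of the silent phase have bounded length in fast time. On them, $\hat x$ vanishes at the endpoint adjoining the burst and, after shrinking $\mathcal N$, is arbitrarily $C^1$-close to the functions (12). Those functions are negative except for a simple zero at that endpoint. The claim follows.

**Step 3: continuation.** Since $E(\cdot,0)$ changes sign at $T_0$, for every small $\beta_*\ne0$ there is a zero $T_*$ of $E(\cdot,\beta_*)$ near $T_0$. Put $p_*=(v_{\rm in}(T_*),A_*(T_*),\beta_*)$. We fix $\beta_*$ so small that $(p_*,T_*,\alpha_0,0)$ is interior to $\mathcal N$ and, by Eq. (11),

$$
\partial_\beta v^+(p_*)\ne0 .
$$

Equation (10) and the definition of $A_*$ give $A^+(p_*)=e^{cT_*/2}A_*(T_*)$.

Now regard Eq. (13) as a $C^1$ equation in $\ell^\infty(\mathbb Z;\mathbb R^4)$, with parameters $\alpha$, $h$, and an arbitrary real sequence $(t_n)\in\ell^\infty$. The constant sequence $(p_*,T_*)$ solves it for $\alpha=\alpha_0$, $h=0$, and $t_n\equiv T_*$.

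The linearization at this solution is invertible. Indeed, for any bounded right-hand side, the first three equations successively determine the variations $\Delta T_n$, $\Delta v_n$, and $\Delta v_n^+$. By Eq. (10),

$$
A^+\Delta A_n^+=A\,\Delta A_n+v^+\Delta v_n^+-v\,\Delta v_n .
$$

The fourth equation therefore becomes

$$
\Delta A_{n+1}-e^{-cT_*}\Delta A_n=\text{a known bounded sequence}.
$$

It has a unique bounded solution, since $e^{-cT_*}<1$. Finally, $\partial_\beta v^+\ne0$ determines $\Delta\beta_n$.

The implicit function theorem now gives $d>0$ with the following property. Whenever $|\alpha-\alpha_0|\le d$, $|h|\le d$, and $\sup_n|t_n-T_*|\le d$, Eq. (13) has a unique solution in a fixed small closed ball about the constant sequence. We take the ball and $d$ small enough for Step 2 to apply.

**Step 4: coding.** Take the alphabet

$$
\mathcal S=2\pi h\mathbb Z\cap[T_*-d,T_*+d].
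$$

It has at least $\lfloor d\omega/\pi\rfloor$ elements. Each sequence in $\mathcal S^{\mathbb Z}$ gives a solution of Eq. (3), and we assign to it the onset $p_0$.

By uniqueness, this assignment intertwines the shift with the return map. It is continuous in the product topology, because a termwise limit of solutions in the closed ball is again such a solution. It is injective, because $p_0$ determines the trajectory, hence all $p_n$ and $T_n$, and hence all $t_n$. It is thus a homeomorphism onto its image.

The inter-burst intervals equal $t_n+O(h)$ uniformly, which gives assertion 3. They are at most $T_*+d+1$ for small $h$. The entropy of the suspension flow is therefore at least $\ln|\mathcal S|/(T_*+d+1)$, by Abramov's formula. Since $\omega\sim\sqrt{\varepsilon b}$, assertions 1 and 2 follow.

Finally, $\omega\xi$ is bounded on these solutions uniformly in $b$. Inequality (4) thus holds for $r/r_{\rm inf}-1<\kappa$ with $\kappa$ independent of $b$. $\square$

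## V. EMERGENCE OF CHAOTIC ATTRACTORS

### A. Derivation of the Limiting Return Map

Near $a=a_+^*$, bursts are large and silent phases are long. The ringing has then almost died out at the next onset. We tune $a$ so that its remaining amplitude is of order $h$, which changes the next ringing phase by an amount of order one.

On the section $\{x=0,\ x'>0\}$, use the coordinates $u=(x',\omega\xi,\xi')$. Write $u=u^0+hU$ with $u^0=(\varepsilon,0,0)$, and make the invertible linear change

$$
(\varphi,\psi,\chi)=\varepsilon^{-2}\,(U_1+2U_2-U_3,\ -U_2,\ U_1+2U_2).
$$

**Proposition 1.** *Fix $K>0$, a compact interval $J$, and a closed ball in $(\varphi,\psi,\chi)$-space. For all large $b$, there is an analytic function $a_b:J\to(a_{\rm inf},a_+^*)$ with positive derivative such that, for $a=a_b(\theta)$, the return map of Eq. (3) is defined and analytic on the ball. As $b\to\infty$, it converges in $C^3$, jointly in the point and $\theta$, to*

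$$
(\varphi,\psi,\chi)\longmapsto\bigl(K\cos(\theta+\varphi),\ K\sin(\theta+\varphi),\ 0\bigr).\tag{14}
$$

*Moreover, $1-a_b/a_+^*=O((\ln b)^{-2})$, the return time varies by $O(h)$, and $|\omega\xi|=O(b^{\varepsilon/(1-\varepsilon)})$ up to the return.*

*Proof.* Put

$$
\Lambda=\frac{K\varepsilon^2}{2\gamma},\qquad L_0=\ln\left[\frac{4\gamma}{\varepsilon}\left(\frac\omega\Lambda\right)^{\varepsilon/\gamma}\right].
$$

For $|l|\le1$, define

$$
L=L_0+l,\qquad\nu=\frac\pi L,\qquad a=2\gamma+2\sqrt{\varepsilon b-\omega^2\nu^2}.\tag{15}
$$

For real $l$, we have $a<a_+^*$, $da/dl>0$, and $1-a/a_+^*=O(L_0^{-2})$.

In Steps 1 and 2 we compose the two linear flows for complex $l$ and for $u$ in a small fixed complex ball about $u^0$. Cauchy's estimates then control the derivatives. Step 3 checks the signs of $x$ for real data.

**Step 1: the burst.** Put $\sigma=(a-c)h/2$. By Eq. (15),

$$
\sigma=\sqrt{1+\gamma^2h^2-\nu^2}-\varepsilon h,\qquad\varepsilon(1+b-a)h^2=\sigma^2+\nu^2 .
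$$

In particular, $(\sigma-1)L\to0$. The first equation in (8) has the solution

$$
P=P_*+e^{\sigma s}\left[B_0\cos\nu s+B_1\frac{\sin\nu s}\nu\right],\tag{16}
$$

where $P_*=\varepsilon h/(\sigma^2+\nu^2)$, $B_0=-u_2-P_*$, and $B_1=u_1-u_3-\sigma B_0$.

The equation for $M$ tends to the exponentially stable equation $\ddot M+2\dot M+M=0$. Thus $M$ converges uniformly on $s\ge0$ to the corresponding solution of that equation. Also, $M$ and $\dot M$ are uniformly bounded within any fixed complex distance of this half-line.

Let $B=u_1+u_2-u_3$. Since $\nu L=\pi$, Eq. (16) gives

$$
e^{-L}(P+M)(L+\vartheta)\longrightarrow-e^{\vartheta}(B\vartheta-u_2),
$$

uniformly for $|\vartheta|\le2$. Choose the ball so small that $|u_2/B|<1/2$. By Rouché's theorem, $P+M$ has exactly one zero with $|\vartheta|\le1$. This zero is simple, is holomorphic in $(u,l)$, and tends to $u_2/B$. At the zero, with $V(u)=Be^{u_2/B}$,

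$$
e^{-L}x'\to-\frac V2,\qquad e^{-L}\xi'\to\frac V2,\qquad\omega\xi=M=O(1).\tag{17}
$$

**Step 2: the silent phase.** Reset $t=0$ at this zero. Equation (6) gives

$$
x(t)=1-Ce^{-\varepsilon t}+\bigl(C-1-R(0)\bigr)e^{-t}+R(t),\tag{18}
$$

where $2\gamma C=1-x'(0)-a\xi(0)$. By Eq. (17),

$$
\ln C=L_0+l+\ln\frac{V(u)}{4\gamma}+e_b(u,l),\tag{19}
$$

where $e_b$ is holomorphic and tends uniformly to zero. Moreover, $\xi'(0)=2\gamma C(1+o(1))$ and $\omega\xi(0)=o(C)$. Consequently, when $\omega\operatorname{Im}t$ is bounded,

$$
\begin{aligned}
\omega\xi(t)&=2\gamma Ce^{-ct/2}\,[\sin\omega t+o(1)],\\
\xi'(t)&=2\gamma Ce^{-ct/2}\,[\cos\omega t+o(1)],\\
R(t)&=4\gamma hCe^{-ct/2}\,[\cos\omega t+o(1)].
\end{aligned}\tag{20}
$$

Let $T_1=\varepsilon^{-1}\ln C$. Choose $\theta_0\in[0,2\pi)$ congruent modulo $2\pi$ to the value of $\omega T_1-\pi$ at $(u,l)=(u^0,0)$. Now set

$$
u=u^0+hU,\qquad l=\varepsilon h(\theta-\theta_0),
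$$

with $(U,\theta)$ in any fixed bounded complex set. Together with Eq. (15), this defines $a_b(\theta)$.

Cauchy's estimate gives $e_b(u,l)-e_b(u^0,0)=o(h)$. The derivative of $\ln V$ at $u^0$ in the direction $U$ is $(U_1+2U_2-U_3)/\varepsilon=\varepsilon\varphi$. Hence Eq. (19) yields

$$
\omega T_1\equiv\pi+\theta+\varphi+o(1)\pmod{2\pi}.\tag{21}
$$

It also gives $C=(\omega/\Lambda)^{\varepsilon/\gamma}(1+o(1))$, so that

$$
Ce^{-cT_1/2}=C^{-\gamma/\varepsilon}=\Lambda h(1+o(1)),\qquad Ce^{-T_1}=C^{-2\gamma/\varepsilon}=O(h^2).\tag{22}
$$

Equations (18) and (20)–(22) imply

$$
x(T_1+h\vartheta)=\varepsilon h\vartheta+O(h^2)\qquad(|\vartheta|\le1).
$$

There is therefore a simple zero $T=T_1+O(h^2)$, holomorphic in $(U,\theta)$. At $t=T$, using $R'=-R-a\xi$ and $\alpha\to2$, we find

$$
\begin{aligned}
\omega\xi&=-K\varepsilon^2h\sin(\theta+\varphi)+o(h),\\
\xi'&=-K\varepsilon^2h\cos(\theta+\varphi)+o(h),\\
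x'&=\varepsilon-2\omega\xi+o(h).
\end{aligned}
$$

This is convergence to the map (14). It is uniform on bounded complex sets, so it holds in $C^3$ on bounded real sets.

**Step 3: absence of earlier crossings.** Let $(U,\theta)$ be real and bounded, so that $u\to u^0$. We divide the burst into three parts.

- On $[0,1]$, $P+M$ vanishes at $0$ and tends to $2\varepsilon s\cosh s$ in $C^1$. It is therefore positive on $(0,1]$.
- On $[1,L-1]$, we have $\sin\nu s\ge\sin\nu$, $B_0\to0$, and $B_1\to\varepsilon$. Hence $P\ge2\varepsilon$ for large $b$. Also $M\to\varepsilon se^{-s}$ uniformly, so $P+M>0$.
- On $[L-1,L+1]$, the only zero is the one found in Step 1.

Thus that zero is the end of the burst.

In the silent phase, for $s=\omega t\in[0,10]$, the function $\omega x/(2\gamma C)$ tends in $C^1$ to $-s-2(1-\cos s)$. Hence $x<0$ for $0<t\le10h$.

For $t\ge10h$, Eq. (20) gives

$$
|R(t)|+|R(0)|e^{-t}\le10\gamma hCe^{-ct/2}\le Ce^{-ct/2}\sinh\gamma t=\frac C2\left(e^{-\varepsilon t}-e^{-t}\right).
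$$

Since $0<2\gamma<1$, we have $1-e^{-2\gamma t}\ge2\gamma(1-e^{-t})$. Substitution into Eq. (18) gives

$$
x(t)\le(1-e^{-t})\left(1-\gamma Ce^{-\varepsilon t}\right).
$$

This is negative for $t<T_1-\varepsilon^{-1}\ln(1/\gamma)$. On the remaining interval up to $T$, which has bounded length, Eqs. (20) and (22) give

$$
x'=\varepsilon Ce^{-\varepsilon t}+O(h)>0 .
$$

So $x<0$ on $(0,T)$, and the map just computed is the first return map.

The return time varies by $O(h)$, by Step 1 and Eq. (21). Finally, $|\sin\nu s|/\nu\le|L-s|$, so Eq. (16) gives $P=O(e^{L_0})$ throughout the burst. Together with Eq. (20), this shows that $|\omega\xi|=O(e^{L_0})=O(b^{\varepsilon/(1-\varepsilon)})$. $\square$

### B. Proof of Theorem 2

We use the following case of the theorem of Wang and Young [14, Sec. 1].

**Theorem (Wang–Young).** *Let $\mathcal T=S^1\times D^2$, let $F_\theta:\mathcal T\to S^1$ be a $C^3$ one-parameter family, and put $f_\theta=F_\theta(\cdot,0)$. Suppose that the following hold at a parameter $\theta^*$.*

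- **(W1)** *The map $f_{\theta^*}$ has a nonempty set of critical points, all nondegenerate. It has negative Schwarzian derivative and only repelling periodic orbits. The orbits of its critical values stay a positive distance from the critical set.*
- **(W2)** *For each critical point $\zeta_c$, the derivative of $f_\theta(\zeta_c(\theta))$ at $\theta^*$ differs from that of the continuation of the point $f_{\theta^*}(\zeta_c)$ with fixed itinerary.*
- **(W3)** *At each $(\zeta_c,0)$, the derivative of $F_{\theta^*}$ in some direction of $D^2$ is nonzero.*

*Then every family of embeddings $\mathcal T\to\mathcal T$ that is sufficiently $C^3$-close to $(F_\theta,0)$, jointly in the point and parameter, admits an SRB measure for a set of $\theta$ of positive Lebesgue measure.*

Condition (W1) is a standard sufficient condition for membership in their class of Misiurewicz maps.

Take $K=2\pi$ and $J=[0,\pi]$ in Proposition 1. Consider the solid torus

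$$
(\varphi,\psi,\chi)=\bigl((K+\varrho)\cos\zeta,\ (K+\varrho)\sin\zeta,\ \chi\bigr),\qquad\varrho^2+\chi^2\le1 .
$$

The map (14) sends it into its core circle. For large $b$, the return map therefore sends it into its interior. In these coordinates, the limit is $(F_\theta,0)$ with

$$
F_\theta(\zeta,\varrho,\chi)=\theta+(K+\varrho)\cos\zeta,\qquad f_\theta(\zeta)=\theta+K\cos\zeta\pmod{2\pi}.\tag{23}
$$

The return map is an embedding, because solutions are unique and all crossings are transversal. Some formulations of the theory, such as that in Ref. [15], also require a uniform bound on ratios of Jacobian determinants. This holds by Liouville's formula: the divergence of Eq. (3) is $-2c$, the return time varies by $O(h)$, and $x'=\varepsilon+O(h)$ on the torus.

We verify the three conditions at $\theta^*=\pi/2$.

**(W1).** The critical points $0$ and $\pi$ are nondegenerate. Both map to $\pi/2$, a fixed point with multiplier $-2\pi$. The Schwarzian derivative is $-1-\frac32\cot^2\zeta<0$. By Singer's theorem [17], a nonrepelling periodic orbit would attract a critical point, so there is none.

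**(W2).** Both critical values have $\theta$-derivative $1$. The continuation of the fixed point solves $q=\theta+2\pi\cos q$, so its derivative is $1/(1+2\pi)\ne1$.

**(W3).** At the critical points, $\partial_\varrho F=\cos\zeta=\pm1$.

For every large $b$, the return map thus has an SRB measure for a positive-measure set of $\theta$. Let $\mathcal A_b$ be the image of this set under $a_b$. It has positive measure because $a_b'>0$.

The limit map has rank at most one. For large $b$, the return map therefore contracts all two-dimensional areas uniformly, and its Lyapunov exponents satisfy $\lambda_1+\lambda_2<0$. Since $\lambda_1>0$, the other two exponents are negative. We may pass to an ergodic component that is an SRB measure. An ergodic SRB measure without zero exponents is physical [18].

The return time is continuous, as is the integral of a continuous observable over one return. Hence the time averages of the flow also converge, to those of the suspended measure. Trajectories through a positive-measure subset of the transversal section fill a set of positive volume, so this measure is physical.

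Finally, the bound on $\omega\xi$ in Proposition 1 shows that Ineq. (2) implies Ineq. (4) for small $\kappa$. The attractor of Eq. (1) is then a translate of $\mu$ times that of Eq. (3). This gives the assertion about its diameter. $\square$

### C. Proof of Theorem 3

A periodic orbit of $f_\theta$ through a critical point gives a periodic orbit of the map (14) whose multipliers all vanish. By Proposition 1 and the implicit function theorem, it persists for large $b$ as an attracting orbit of the same least period, on an open interval of $a$. Inequality (4) holds for $r$ close to $r_{\rm inf}$. It remains to exhibit such orbits.

For assertion 1, take $K=2\pi$, so that $f_\theta(0)=\theta$ modulo $2\pi$. For $n=1$, take $\theta=0$. For $n\ge2$ and $\theta\in[0,\pi]$, the inverse branch

$$
G_\theta(\zeta)=\arccos\frac{\zeta-\theta}{2\pi}
$$

maps $[0,\pi]$ into $[\pi/3,2\pi/3]$. The intermediate value theorem gives a solution of $\theta=G_\theta^{\,n-1}(0)$. For this $\theta$, the critical point $0$ has least period $n$.

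For assertion 2, take $K=\pi/2$ and $\theta=-\pi/2$. Both critical points are then fixed modulo $2\pi$. $\square$

## VI. DISCUSSION

The exchange of fixed points at the Hopf-like borderline is the same with and without ringing. Our results show that it does not determine the kind of oscillation created there. For large $b$, depending on the weight, the bifurcation can produce a multi-burst cycle, two stable cycles, or a chaotic attractor.

### A. Mathematical Aspects

Equation (3) contains no $r$. The invariant sets above therefore appear in full as soon as $r$ exceeds $r_{\rm inf}$, with no intervening cascade. Their periods, entropies, and Lyapunov exponents stay constant as their amplitudes tend to zero. The same scaling holds for every $b$, and it explains the observation in Ref. [6] that the period of type (d) is independent of $r$.

Symmetry of the weights is not essential. If $a_{12}\ne a_{21}$ are positive, rescaling $(x_2,y_2)$ gives Eq. (1) with weight $\sqrt{a_{12}a_{21}}$ and input ratio $r\sqrt{a_{12}/a_{21}}$. In particular, all the behaviors above also occur with equal inputs and suitably unequal weights.

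We have not shown that the SRB measure is unique, or that chaotic attractors occur throughout the range of Theorem 1.

### B. Biological Interpretations and Limitations

Irregular bursting near the onset of a rhythm can be induced by noise, as shown in Ref. [6]. Theorem 2 gives a deterministic source of irregularity in the same circuit. On that attractor the inter-burst intervals vary only by $O(b^{-1/2})$, and the chaos shows mainly in the phase of the ringing. On the set of Theorem 1, they vary over a range that does not shrink as $b$ grows.

The thresholds $b_0$ are not explicit, and the proofs require many ringing cycles per silent phase. They say nothing about weakly ringing or non-ringing neurons, including the parameters simulated in Ref. [6]. They do show that a design relying on a periodic output needs some restriction beyond the usual oscillation inequalities. The least adaptation intensity at which chaos occurs remains to be determined.
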